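\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hhline,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Side Payments with Private Information:\\ When Staged Commitments Replace the Mechanism Designer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the staged-commitment protocol of Geffner, Oesterheld and Conitzer~\cite{GOC} in finite Bayesian games in which every player has at least two actions. Players who already know their types pledge small, public, outcome-contingent payments over many rounds, and any one of them can end the process. Private information makes this exit option a serious obstacle, since a player can listen to the others and then walk away.

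We prove that three or more players with independent types can always overcome it. For all small enough caps, the protocol implements \emph{every} incentive compatible mechanism that runs no deficit and gives each type strictly more than a non-degenerate equilibrium of the original game. No mediator is used, and budget-balanced mechanisms require no money burning. The same holds under every full-support prior if there are $n$ players with at most $T$ types each and $2^n\ge (n+1)^3T^2$. Under this size condition, if everyone has private information and the prior is generic, the players can reach maximum welfare with any strictly improving division of the surplus. For two players the implementation theorem is false: we give a game in which small commitments stay bounded away from efficiency, although an efficient, ex post incentive compatible mechanism benefits every type.
\end{abstract}

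\section{Introduction}\label{sec:intro}

The Coase theorem~\cite{Coase} suggests that parties who can promise each other money should be able to resolve their externalities without outside help. Jackson and Wilkie~\cite{JW} showed that this fails when the promises are unilateral, unbounded and made all at once. Geffner, Oesterheld and Conitzer~\cite{GOC} recovered it by making the promises gradual. In their protocol the players pledge capped amounts over many rounds, and each player may end the process after any round. Every welfare-maximizing payoff profile that strictly improves a non-degenerate Nash equilibrium can then be implemented.

Both papers assume that all payoffs are commonly known, and the first open question of~\cite{GOC} asks what happens otherwise. This is the setting in which Coasean reasoning is most in doubt. With private information, even a designer who collects confidential reports, dictates actions and enforces participation may be unable to reach efficiency~\cite{MS}. The natural question is therefore whether the players, on their own, can do as well as such a designer. The following example shows the difficulty.

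\begin{example}\label{ex:road}
Three neighbors share a blocked road. Each can rest (R) or clear it (C), and each gets $4$ utility if someone clears it. The cost $c$ of clearing is private, and equals $6$ or $10$ independently and with equal probability.
\end{example}

Resting is dominant, so everyone gets $0$. A designer could ask for the costs, assign the job at random among the lowest reports, and make the other two pay the worker $2.5$ each. A low report then yields $4-\frac{7c}{12}+\frac{15}{8}$ in expectation, and a high report yields $4-\frac{c}{12}-\frac{15}{8}$. Hence truth-telling is optimal, both types gain, and the outcome is efficient. Suppose, however, that the neighbors first announce their costs and then start pledging these payments. If all costs are high, the chosen worker is heading for $4+5-10=-1$, and she ends the process. Moreover, a player who can leave whenever a lie turns out badly has a new reason to lie.

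Our solution is to let the players make leaving expensive \emph{before} anybody reveals anything. The tables below list net payments to the three neighbors as a function of the actions of players $2$ (rows) and $3$ (columns), where $L$ is large.
\[
\begin{array}{|c||c|c|}
\hline
 & R & C\\
\hhline{|=#=|=|}
R & (0,0,0) & (L,0,-L)\\ \hline
C & (L,-L,0) & (-4L,2L,2L)\\ \hline
\end{array}
\qquad
\begin{array}{|c||c|c|}
\hline
 & R & C\\
\hhline{|=#=|=|}
R & (2L,-L,-L) & (3L,-L,-2L)\\ \hline
C & (3L,-2L,-L) & (-2L,L,L)\\ \hline
\end{array}
\]
The neighbors first build the left table in small steps. Along the way, it remains a strict equilibrium for everyone to rest, so nobody gains by quitting. Players $2$ and $3$ then gradually promise $L$ each to player $1$, which gives the right table. Now players $2$ and $3$ can coordinate on either $(R,R)$ or $(C,C)$, \emph{whatever anyone believes about the costs}. The first choice is ruinous for them, and the second is ruinous for player $1$. We call such payments \emph{locked}. Once they are in place, types can be announced safely. We show that the players can then steer the payments to whatever the mechanism prescribes, keeping a credible threat against each player until the end.

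In general, the hard part is to build the lock. The original equilibrium may be mixed and may give positive probability to every outcome, so the large promises cannot be hidden on unused outcomes. Money burning, the main tool of~\cite{GOC}, does not help either: it is irreversible, and before types are revealed any outcome may turn out to be the efficient one. We use transfers that have mean zero for every type, and choose them so that the original equilibrium stays non-degenerate however large they become. With independent types, three players always suffice for this. With correlated types, logarithmically many players suffice (Theorem~\ref{thm:main}). With that many players and a generic prior, this gives the Bayesian analogue of the efficiency theorem of~\cite{GOC} (Theorem~\ref{thm:coase}).

One might suspect that the third player is only a convenience of the proof. Theorem~\ref{thm:two} shows that she is necessary. Thus private information creates a gap between bilateral and multilateral bargaining that is absent from the theorem of~\cite{GOC}.

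\subsection{Implementability and its Limits}

As in~\cite{GOC}, to implement an outcome means to obtain it in some equilibrium. Other equilibria may exist, and we do not consider deviations by coalitions. Utilities are linear in money, and players can make large promises, although on the equilibrium path they end up paying exactly what the mechanism prescribes. On the other hand, the construction does not punish deviators with unfavorable beliefs: an unexpected move never changes what anyone believes. It also needs no private channels, no public randomization, and no verification of types.

\subsection{Related Work}

We take the protocol and the notion of non-degeneracy from~\cite{GOC}. We also use three ideas from that paper: following a path of games in small steps, obtaining a uniform step size by compactness, and changing payoffs without changing the Jacobian of an equilibrium. Jackson and Wilkie~\cite{JW} already observed, under complete information, that promises to third players strengthen commitment. Liu, Farina and Ozdaglar~\cite{LFO} study budget-balanced transfers that support welfare-maximizing play in games without private types. Two papers combine side payments with private information in more specific settings. Abeliuk, Berbeglia and Van Hentenryck~\cite{ABV} design bargaining procedures for two-player games with one-way externalities. Geffner~\cite{Geffner} studies sender-receiver games in which payments are committed before the state is drawn and may depend on the state, which is verified later. Our players commit after learning their types, and only actions are contractible.

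The closest conclusions to ours are the folk theorems for Bayesian games with commitment. Forges~\cite{Forges}, extending Kalai, Kalai, Lehrer and Samet~\cite{KKLS}, obtains the incentive compatible and individually rational payoffs when players delegate their actions to devices that condition on each other. Peters and Szentes~\cite{PS} study contracts that refer to other contracts, and Peters and Troncoso-Valverde~\cite{PT} study competing mechanisms. In these models a player can bind her action, in a single step, to a function of what the others submit. Here she can do no such thing. She only adds small payments that depend on the final outcome, and she keeps control of her action.

Another literature considers a designer whose proposal can be vetoed in favor of a default game~\cite{CP,CelikPeters,BS,Peski}, or whose agents can quit after learning the outcome~\cite{CJ}. Theorem~\ref{thm:main} gives conditions under which players can remove the effect of such quitting rights by themselves. A lock resembles an exchange of hostages~\cite{Williamson}. It uses several equilibria as player-specific threats, as in finitely repeated games~\cite{BK}, and it uses third players to absorb payments, as in contract theory~\cite{Holmstrom,BaligaS}. Finally, the mechanism behind Theorem~\ref{thm:coase} is of a known kind~\cite{CM,KS}. What is new there is that no designer is needed to run it.

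Section~\ref{sec:defs} presents the model and Section~\ref{sec:results} states the results. We prove the main theorem in Section~\ref{sec:proof} and list open questions in Section~\ref{sec:conclusion}. The other two theorems are proved in Appendices~\ref{app:coase} and~\ref{app:two}.

\section{Basic Definitions and Notation}\label{sec:defs}

\subsection{Bayesian games and mechanisms}

A Bayesian game $\Gamma=(P,A,\Theta,p,u)$ has players $P=\{1,\dots,n\}$, finite sets of action profiles (or \emph{outcomes}) $A=\prod_i A_i$ and of type profiles $\Theta=\prod_i\Theta_i$, a common prior $p$ on $\Theta$, and utilities $u_i:A\times\Theta\to\R$. Throughout, \textbf{$p$ has full support and $|A_i|\ge2$ for all $i$}. A player's utility may depend on the types of the others. We write $\|\cdot\|$ for the maximum norm.

A \emph{schedule} is a function $t:A\to\R^n$, where $t_i(a)$ is the net payment that $i$ receives at outcome $a$. It is \emph{balanced} if $\sum_i t_i(a)=0$ for all $a$. The game with utilities $u_i(a,\theta)+t_i(a)$ is denoted by $\Gamma+t$. An equilibrium of such a game is a Bayes--Nash equilibrium. Given an equilibrium $\sigma$ of $\Gamma$, we write $V_i(\theta_i)$ for the expected utility of type $\theta_i$ under $\sigma$.

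A \emph{mechanism} is a pair of functions $q:\Theta\to\Delta(A)$ and $x:\Theta\to\R^n$ with $\sum_i x_i(\theta)\le0$ for all $\theta$. It is \emph{budget balanced} if equality always holds. When the others are truthful, type $\theta_i$ obtains from the report $\hat\theta_i$ the utility
\[
U_i(\hat\theta_i\mid\theta_i):=\E\big[u_i(q(\hat\theta_i,\theta_{-i}),\theta)+x_i(\hat\theta_i,\theta_{-i})\,\big|\,\theta_i\big].
\]
Let $U_i(\theta_i):=U_i(\theta_i\mid\theta_i)$. The mechanism is \emph{incentive compatible} if $U_i(\theta_i)\ge U_i(\hat\theta_i\mid\theta_i)$ for all $i,\theta_i,\hat\theta_i$. It \emph{strictly improves} $\sigma$ if $U_i(\theta_i)>V_i(\theta_i)$ for all $i$ and $\theta_i$. There are no obedience constraints, so this benchmark describes a designer who can dictate actions.

\subsection{$\delta$-commitment games}

In the game $\Gamma^\delta$, types are drawn from $p$ and each player learns her own. The protocol of~\cite{GOC} is then run, starting from the schedule $t=0$.
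\begin{enumerate}
\item The players simultaneously make \emph{pledges}. A pledge lists, for every outcome, nonnegative amounts to be paid to other players or burned, with a total of at most $\delta$ per outcome.
\item The pledges are announced and added to $t$.
\item The players vote simultaneously and publicly. If all vote to continue, a new round begins at Step~1.
\item Otherwise, the players simultaneously choose actions and receive $u_i(a,\theta)+t_i(a)$.
\end{enumerate}
One round changes $t$ by at most $n\delta$. Conversely, any change $\Delta$ with $\|\Delta\|\le\delta$ and $\sum_i\Delta_i\le0$ can be made in one round, without burning if $\Delta$ is balanced: at each outcome the net payers pay the net recipients and burn the rest.

In every equilibrium that we consider, the commitment phase must end almost surely and payments must have finite expectation. A \emph{$\delta$-commitment equilibrium} is a perfect Bayesian equilibrium of $\Gamma^\delta$ in the following sense. Every public history carries weights $\ell_j\in\Delta(\Theta_j)$. They are initially uniform, change only in response to $j$'s own moves, and follow Bayes' rule whenever it applies. Type $\theta_i$ gives $\theta_{-i}$ a probability proportional to $p(\theta)\prod_{j\ne i}\ell_j(\theta_j)$. At every history, each type's continuation strategy must be optimal given this belief.

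We adopt one convention. If every type of every player is supposed to vote to stop, and all $n$ players nevertheless vote to continue, we impose no condition on what follows. Play after such a joint deviation has no effect on incentives at any other history. The convention only avoids the question of whether arbitrary continuation games with a continuum of pledges have equilibria. Whenever they do, any of those equilibria can be inserted.

\subsection{Non-Degenerate Equilibria}

Fix an equilibrium $\sigma$ of $\Gamma$. For each type, choose a reference action in its support, and take the probabilities of its other support actions as variables. For each variable, consider the expected utility of that type from that action minus its expected utility from the reference action, computed in $\Gamma+t$. These differences form a polynomial map $F_t$ with as many components as variables. Let $J(t)$ be its Jacobian at $\sigma$. Note that $J(t)$ is affine in $t$.

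\begin{definition}[Non-degenerate equilibrium]
The equilibrium $\sigma$ is non-degenerate if $\det J(0)\ne0$ and, for each type, every action outside its support is strictly suboptimal. The empty matrix has determinant $1$.
\end{definition}

This is the definition of~\cite{GOC}, with each type treated as a player. In particular, every strict equilibrium is non-degenerate.

\section{Main Results}\label{sec:results}

Let $T:=\max_i|\Theta_i|$. Our main result says that staged commitments can reproduce any incentive compatible mechanism that all types strictly prefer to the original equilibrium.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a Bayesian game such that either
\begin{itemize}
\item[(a)] $n\ge3$ and types are independent, or
\item[(b)] $2^n\ge(n+1)^3T^2$.
\end{itemize}
Let $\sigma$ be a non-degenerate equilibrium of $\Gamma$, and let $(q,x)$ be an incentive compatible mechanism that strictly improves $\sigma$. Then, for all small enough $\delta>0$, there is a $\delta$-commitment equilibrium in which, at every type profile $\theta$, the outcome has distribution $q(\theta)$ and the net payments are exactly $x(\theta)$. If the mechanism is budget balanced, no player pledges to burn money.
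\end{theorem}

With one type per player, part (a) gives the main theorem of~\cite{GOC} for $n\ge3$, without burning. With private information, the result is tight in games such as Example~\ref{ex:road}. Call $\sigma$ \emph{strictly dominant} if each $\sigma_i(\theta_i)$ is the unique best action against every $a_{-i}$ and $\theta_{-i}$.

\begin{corollary}\label{cor:exact}
Assume (a) or (b). Suppose that $\sigma$ is strictly dominant and that some incentive compatible mechanism strictly improves it. Let $W$ be the set of vectors $(U_i(\theta_i))_{i,\theta_i}$ of incentive compatible mechanisms with $U_i(\theta_i)\ge V_i(\theta_i)$ for all types. Then the set of interim payoff vectors of $\delta$-commitment equilibria is contained in $W$ for small $\delta$, and converges to $W$ in Hausdorff distance as $\delta\to0$.
\end{corollary}

\begin{proof}
The outcome distributions and expected payments of an equilibrium form a mechanism. It is incentive compatible because each type can imitate any other. A player can also pledge nothing, stop after the first round, and play $\sigma_i$. For small $\delta$, the others' actions under $\sigma$ are still dominant, so she gets at least $V_i(\theta_i)$. This proves the inclusion. The set $W$ is bounded and convex, and the strictly improving vectors are dense in it. Convergence follows by applying Theorem~\ref{thm:main} to a finite net of such vectors.
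\end{proof}

The next result is the Bayesian version of the efficiency theorem of~\cite{GOC}. Let $w_{\max}(\Gamma):=\E[\max_a\sum_iu_i(a,\theta)]$.

\begin{theorem}\label{thm:coase}
Fix type sets with $2\le|\Theta_i|\le T$ and $2^n\ge(n+1)^3T^2$. There is an open set of priors of full Lebesgue measure with the following property. Let $\Gamma$ be any game with such a prior, and let $\sigma$ be a non-degenerate equilibrium. Let $X_i(\theta_i)>V_i(\theta_i)$ be numbers with $\sum_i\E[X_i(\theta_i)]=w_{\max}(\Gamma)$. Then, for all small enough $\delta$, some $\delta$-commitment equilibrium maximizes welfare at every type profile, burns nothing, and gives each type $\theta_i$ expected utility $X_i(\theta_i)$.
\end{theorem}

Finally, the number three in Theorem~\ref{thm:main}(a) is optimal. This remains true if we ask only for approximate efficiency, allow burning, and drop sequential rationality.

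\begin{theorem}\label{thm:two}
There is a two-player game $\Gamma$ with independent types and interdependent utilities, in which each player has two actions and three types, with the following properties.
\begin{itemize}
\item[(i)] Some mechanism without payments maximizes welfare at every type profile, is ex post incentive compatible, and strictly improves a strict equilibrium of $\Gamma$.
\item[(ii)] For all small enough $\delta$, every Bayes--Nash equilibrium of $\Gamma^\delta$ misses the welfare-maximizing outcome with probability greater than $1/2000$.
\end{itemize}
\end{theorem}

\subsection{About the Number of Rounds}

The equilibria of Theorems~\ref{thm:main} and~\ref{thm:coase} last $O(1/\delta)$ rounds, where the constant depends on the game, on $\sigma$ and on the mechanism. This order is optimal whenever $x\ne0$, since a round changes the schedule by at most $n\delta$. All private information is revealed in a single round.

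We prove Theorem~\ref{thm:main} by first showing that locked schedules can be steered to any outcome (Section~\ref{sec:locks}). This reduces the theorem to finding a safe path to one locked schedule (Section~\ref{sec:protocol}). We construct that path under assumption (a) in Section~\ref{sec:indep} and under assumption (b) in Section~\ref{sec:corr}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $\sigma$ and $(q,x)$ as in the theorem, and let
\[
M:=2\|u\|+\|x\|+3 .
\]
Both (a) and (b) imply $n\ge3$. A \emph{path} always means a finite concatenation of line segments in the space of schedules.

\subsection{Locked schedules}\label{sec:locks}

A \emph{block} is a nonempty product set $B=\prod_iB_i\subseteq A$. A schedule $t$ \emph{pins} $B$ if
\[
t_i(a)\ge t_i(a_i',a_{-i})+M\qquad\text{for all } i\in P,\ a\in B,\ a_i'\notin B_i .
\]
Adding to $t_i$ a function that does not depend on $a_i$ has no effect on which blocks are pinned. We use this fact repeatedly.

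\begin{lemma}\label{lem:pin}
Suppose that $t$ pins $B$ and that $\|t'-t\|\le1$. Give each type an arbitrary belief about the other players' types. Then $\Gamma+t'$ has an equilibrium for these beliefs in which all types play inside $B$. If $t_i\le-M$ on $B$, every type of $i$ gets less than $-\|u\|-\|x\|$ in it.
\end{lemma}

\begin{proof}
Treat the types as separate players, restrict them to $B$, and apply Nash's theorem. A type who leaves $B$ loses at least $M-2>2\|u\|$ in payments, so the restriction does not bind. Player $i$ gets at most $\|u\|-M+1<-\|u\|-\|x\|$.
\end{proof}

Note that $-\|u\|-\|x\|$ is a lower bound on anything a player can get in the mechanism, even after lying.

\begin{definition}[Locked schedule]
For blocks $B$ and $B'$, let $\mathcal L(B,B')$ be the set of balanced schedules $t$ that pin both blocks and satisfy
\[
t_1\le-M\ \text{ on } B,\qquad t_i\le-M\ \text{ on } B'\ \text{ for all } i\ne1 .
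\]
A schedule is locked if it belongs to some $\mathcal L(B,B')$.
\end{definition}

Each set $\mathcal L(B,B')$ is convex. The next lemma shows that enough of these sets overlap.

\begin{lemma}\label{lem:steer}
Let $t$ be locked and let $a^*\in A$. There is a path of locked schedules from $t$ to a schedule in $\mathcal L(B,\{a^*\})$, for some block $B$.
\end{lemma}

\begin{proof}
Say that a pair $(B,B')$ is \emph{split} at player $k$ if $B_k\cap B_k'=\emptyset$. Suppose that it is split at two players $k$ and $l$, named so that $k\ne1$. Let $\hat B$ and $\hat B'$ be obtained from $B$ and $B'$ by replacing every factor $i\notin\{k,l\}$ by $A_i$. We claim that
\begin{equation}\label{eq:overlap}
\mathcal L(B,B')\cap\mathcal L(\hat B,\hat B')\ne\emptyset .
\end{equation}
For each player $i$, choose $j\in\{k,l\}\setminus\{i\}$ and a third player outside $\{i,j\}$. Let the third player pay $M$ to $i$ whenever
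\[
(a_j,a_i)\in(B_j\times B_i)\cup(B_j'\times B_i').
\]
No player's action affects what she pays. Since $B_j\cap B_j'=\emptyset$, the resulting schedule pins $B$, $B'$, $\hat B$ and $\hat B'$. Next, let every $i\ne1$ pay player $1$ the constant $2M$, so that $t_i\le-M$ everywhere. Finally, let player $1$ pay a player outside $\{1,k\}$ a large amount whenever $a_k\in B_k$. This payment preserves the pins, vanishes on $\hat B'$, and makes $t_1\le-M$ on $\hat B$. This proves~\eqref{eq:overlap}.

Now consider two pairs of blocks that agree at two players and are split at both. They have the same $(\hat B,\hat B')$. By~\eqref{eq:overlap} and convexity, any two schedules in their respective sets $\mathcal L$ are joined by a path of locked schedules. In other words, we may change a pair of blocks freely as long as we keep two split coordinates fixed.

Let $t\in\mathcal L(B,B')$. Since $t$ is balanced, $B$ and $B'$ are disjoint, so the pair is split at some $k$. It is also split at some $l\ne k$. Otherwise, take $a_{-k}\in B_{-k}\cap B'_{-k}$, $a_k\in B_k$ and $a_k'\in B_k'$; then each of $t_k(a_k,a_{-k})$ and $t_k(a_k',a_{-k})$ would exceed the other. Choose a third player $m$ and an outcome $b$ with $b_i\ne a_i^*$ for all $i$. We replace the coordinates $(B_i,B_i')$ by $(\{b_i\},\{a_i^*\})$ in three steps. First replace coordinate $m$, keeping $k$ and $l$. Then replace $k$, keeping $l$ and $m$. Then replace all others, keeping $k$ and $m$. The final pair is $(\{b\},\{a^*\})$.
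\end{proof}

\subsection{From paths to equilibria}\label{sec:protocol}

Until the lock is built, the players reveal nothing, so threats only need to work under the prior.

\begin{definition}[Safe schedule]
A schedule $t$ is safe for $i$ if, for every schedule $t'$ in some neighborhood of $t$, the game $\Gamma+t'$ has an equilibrium under the prior in which each type $\theta_i$ gets at most $U_i(\theta_i)$. It is safe if it is safe for every player.
\end{definition}

By Lemma~\ref{lem:pin}, $t$ is safe for $i$ whenever it pins a block on which $t_i\le-M$.

\begin{proposition}\label{prop:path}
If there is a path of safe balanced schedules from $0$ to a locked schedule $t^*$, then the conclusion of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
By compactness, there is $\rho\in(0,1]$ such that the equilibria required by safety exist, for every player, at all schedules within distance $\rho$ of the path. Let $\delta<\rho/(2n)$. The players act as follows, moving in increments of norm at most $\delta$ and voting to continue until the end.

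\begin{itemize}
\item[] \textbf{Stage 1.} Regardless of their types, they follow the path from $0$ to $t^*$.

\item[] \textbf{Stage 2.} This stage is a single round. Number the types of $i$ as $0,\dots,|\Theta_i|-1$. Player $i$ draws $r_i$ uniformly from $[0,1)$ and pledges $\delta(\theta_i+r_i)/|\Theta_i|$ to player $i+1$ (modulo $n$) at every outcome. Every constant pledge in $[0,\delta)$ to that player encodes a unique report $\hat\theta_i$ and number $r_i$. The number $\sum_ir_i \bmod 1$ selects an outcome $a^*$ from $q(\hat\theta)$. This is a jointly controlled lottery~\cite{AM}: no single player can change its distribution.

\item[] \textbf{Stage 3.} They return to $t^*$ in one round. They then follow the path of Lemma~\ref{lem:steer} to some $t\in\mathcal L(B,\{a^*\})$.

\item[] \textbf{Stage 4.} Only player $1$ pledges. At every outcome, she gradually promises $x_i(\hat\theta)-t_i(a^*)>0$ to each $i\ne1$, and burns $-\sum_ix_i(\hat\theta)\ge0$. Then everyone votes to stop and plays $a^*$.
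\end{itemize}
The final payments at $a^*$ equal $x(\hat\theta)$. There are finitely many paths involved and none depends on $\delta$, so the protocol takes $O(1/\delta)$ rounds.

A \emph{defection} is an early vote to stop, or a pledge that the protocol does not prescribe for any type. After a defecting pledge, everyone votes to stop. Votes are ignored when stopping is prescribed. The weight $\ell_j$ becomes a point mass on $\hat\theta_j$ after a valid report by $j$, and never changes otherwise. This agrees with Bayes' rule. Let $i$ be the first defector, with ties broken by index. The actions are chosen as follows.
\begin{itemize}
\item After a defection in Stage 1, the schedule is within $\rho$ of the safe path and beliefs are given by the prior. The players use an equilibrium that gives each $\theta_i$ at most $U_i(\theta_i)$.
\item After a defection in Stage 2 or 3, the schedule is within $2n\delta\le1$ of a locked schedule. The players use the equilibrium of Lemma~\ref{lem:pin}, for the current beliefs, in the block that is bad for $i$.
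\item The prescribed schedules of Stage 4 pin $B$ and $\{a^*\}$, and satisfy $t_1\le-M$ on $B$. If $i=1$, the players use the equilibrium of Lemma~\ref{lem:pin} in $B$. If $i\ne1$, they play $a^*$.
\end{itemize}
These equilibria can be selected measurably, since the conditions defining them are semialgebraic in the schedule.

Actions are optimal in each of these cases. They are also optimal at the end of the protocol, because $\{a^*\}$ is pinned. When stopping is prescribed, a single vote has no effect. It remains to consider histories without a defection.

Suppose that player $i$ has made a valid report, true or false. If she complies from then on, the outcome is $a^*$ and she receives $x_i(\hat\theta)$, which is worth at least $-\|u\|-\|x\|$. If she defects, she gets less than this by Lemma~\ref{lem:pin}, unless $i\ne1$ and the protocol is in Stage 4. In that case the outcome is still $a^*$ and she receives at most $x_i(\hat\theta)$. So compliance is optimal after any valid report. Consequently, the report $\hat\theta_i$ is worth exactly $U_i(\hat\theta_i\mid\theta_i)$ in Stage 2, whichever $r_i$ she uses, and an invalid report is worth less. Truth-telling is therefore optimal and yields $U_i(\theta_i)$. Finally, she learns nothing during Stage 1, and a defection there yields at most $U_i(\theta_i)$.
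\end{proof}

To construct safe paths, we use schedules that leave $\sigma$ undisturbed. Call a balanced schedule $t$ \emph{neutral} if, for every type $\theta_i$, the expected value of $t_i(a_i,a_{-i})$ against $\sigma_{-i}$ is zero when $a_i$ is in the support of $\sigma_i(\theta_i)$, and is at most zero otherwise.

\begin{lemma}\label{lem:neutral}
If $t$ is neutral and $\det J(\lambda t)\ne0$ for all $\lambda\in[0,1]$, then every schedule on the segment from $0$ to $t$ is safe.
\end{lemma}

\begin{proof}
In $\Gamma+\lambda t$, the profile $\sigma$ is an equilibrium with payoffs $V_i(\theta_i)<U_i(\theta_i)$, and all unused actions are strictly suboptimal. By the implicit function theorem, for $t'$ near $\lambda t$ the equation $F_{t'}=0$ has a solution that tends to $\sigma$ as $t'\to\lambda t$. For $t'$ close enough, the support probabilities stay positive and all the strict inequalities above persist.
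\end{proof}

\subsection{Independent types}\label{sec:indep}

Assume (a). Under any strategy profile the players' actions are independent, and all types of a player face the same distribution of opposing actions.

We will not be able to keep the Jacobian constant. Instead, we change it by a matrix $R$ of rank at most one whose sign we are free to choose. The function $\lambda\mapsto\det(J(0)+\lambda R)$ is then affine and nonzero at $0$. Therefore
\begin{equation}\label{eq:sign}
\text{for some }\kappa\in\{-1,1\},\qquad \det(J(0)+\lambda\kappa R)\ne0\quad\text{for all }\lambda\ge0 .
\end{equation}
We distinguish two cases, according to the distribution of each player's action under $p$ and $\sigma$.

\subsubsection{The case in which no action is certain}

Suppose that no player takes any one action with probability one. For $i=1,2,3$, choose an action $a_i^0$ whose probability $\mu_i$ lies in $(0,1)$, and let
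\[
y_i:=\one[a_i=a_i^0]-\mu_i .
\]
Each $y_i$ has mean zero under $\sigma$. It takes one positive and one negative value, both in $(-1,1)$. For a sign $\kappa$ to be chosen, define two balanced schedules $s$ and $b$ by
\begin{align*}
s_1&=y_1y_2y_3-3\kappa y_2y_3, & s_2&=y_1y_2y_3, & s_3&=3\kappa y_2y_3-2y_1y_2y_3,\\
b_1&=-\textstyle\sum_{i\ne1}b_i, & b_2&=\kappa y_3, & b_i&=y_2\quad(i\ge3),
\end{align*}
with $s_i=0$ for $i>3$. Let $t=Ks+Hb$, where $K,H>0$.

Every term of $t_i$ contains a factor $y_j$ with $j\ne i$, so $t$ is neutral. Now consider the Jacobian. Terms of $t_i$ that do not depend on $a_i$ do not enter $F_t$. A cubic term enters $F_t$ as a multiple of $\E[y_j]\,\E[y_k]$, whose gradient vanishes at $\sigma$. The only remaining term is $3\kappa y_2y_3$ in $s_3$. It adds to $F_t$ a fixed vector times $\kappa K\,\E[y_2]$. Hence $J(\lambda t)=J(0)+\lambda\kappa KR$, where $R$ has rank at most one and does not depend on $\kappa$, $K$ or $H$. Choose $\kappa$ by~\eqref{eq:sign}. By Lemma~\ref{lem:neutral}, the segment from $0$ to $t$ is safe for all $K$ and $H$.

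It remains to make $t$ locked. Consider the blocks
\[
B=\{\kappa y_1>0,\ y_2>0,\ \kappa y_3>0\},\qquad B'=\{\kappa y_1>0,\ y_2<0,\ \kappa y_3<0\}.
\]
On both we have $y_1y_2y_3>0$, so under $s$ players $1$ and $2$ strictly lose by leaving the block. Player $3$ receives $y_3\cdot y_2(3\kappa-2y_1)$. The coefficient of $y_3$ has the sign of $\kappa y_2$, which on both blocks is the sign of $y_3$, so she also strictly loses by leaving. Thus $Ks$ pins both blocks for large $K$. Since $b_i$ does not depend on $a_i$, so does $t$. Finally, $b_1<0$ on $B$, and $b_i<0$ on $B'$ for all $i\ne1$. For large $H$ we obtain $t\in\mathcal L(B,B')$.

\subsubsection{The case in which some action is certain}

Relabel the players so that all types of player $3$ take the same action $a_3^0$ with probability one. Choose an action $a_2^0$ of player $2$ whose probability is $\mu<1$, numbers $\mu<\gamma'<\gamma<1$, and a nonempty proper subset $S$ of $A_1$. Define the indicators
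\[
z_1=\one[a_1\in S],\qquad z_2=\one[a_2=a_2^0],\qquad z_3=\one[a_3\ne a_3^0],
\]
and the balanced schedule
\begin{align*}
s_1&=z_1(2z_3+\mu-z_2)-z_3(2z_2-1-\gamma),\\
s_2&=z_2z_3-3z_1z_3,\\
s_3&=z_3(z_1+z_2-1-\gamma)+z_1(z_2-\mu),
\end{align*}
with $s_i=0$ for $i>3$. In each line, only the first term depends on the player's own action. Choose $K$ with $K\min\{1-\gamma,\ \gamma-\gamma',\ \gamma'-\mu\}\ge M$. Our path runs from $0$ through the following three schedules.
\begin{itemize}
\item $t^1$ is $Ks$ together with a payment of $Hz_3$ from player $1$ to player $2$.
\item $t^2$ is $t^1$ together with a constant payment of $K+M$ from every $i\ne1$ to player $1$.
\item $t^3$ is $t^2$ together with a payment of $Kz_2(1-z_3)$ from player $2$ to player $1$.
\end{itemize}
Let $B=\{z_1=z_2=z_3=1\}$, and choose $H$ so large that $t_1^2\le-M$ on $B$. Every schedule on the last two segments pins $B$, since players $1$, $2$ and $3$ lose $K(1+\mu)$, $K$ and $K(1-\gamma)$ by leaving it. Every such schedule also has $t_1\le-M$ on $B$. So the last two segments are safe for player $1$.

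\emph{From $0$ to $t^1$.} Under $\sigma$ we have $z_3=0$ and $\E[z_2]=\mu$. Hence every action of a player other than $3$ has expected payment zero, and so does $a_3^0$. Any other action of player $3$ has expected payment $K(\E[z_1]+\mu-1-\gamma)<0$. Thus $t^1$ is neutral. Since $F_t$ involves only support actions, the only term that enters it is $Kz_1(\mu-z_2)$ in the payment of player $1$. This term changes the Jacobian by a matrix of rank at most one, whose sign is reversed if $S$ is replaced by its complement. Choose $S$ according to~\eqref{eq:sign}. Lemma~\ref{lem:neutral} shows that this segment is safe.

\emph{From $t^1$ to $t^2$.} Constant payments do not change the set of equilibria, and these ones lower the payoff of every $i\ne1$. So this segment is safe for those players.

\emph{From $t^2$ to $t^3$.} Let $t$ lie on this segment and let $\|t'-t\|\le1$. Take an equilibrium of $\Gamma+t'$, under the prior, with player $3$ restricted to $a_3^0$. If $\E[z_2]\ge\gamma'$ in this equilibrium, then under $t$ the actions in $S$ cost player $1$ at least $K(\gamma'-\mu)\ge M$ more than her other actions, so $\E[z_1]=0$. In all cases, then, $\E[z_1]+\E[z_2]\le1+\gamma'$. Under $t$, leaving $a_3^0$ would cost player $3$ at least $K(\gamma-\gamma')\ge M$, so we have an equilibrium of the unrestricted game. Moreover, $t_i\le-M$ for all $i\ne1$ at every outcome with $z_3=0$. Hence $t$ is safe for these players.

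Finally, $t^3$ pins $B'=\{z_2=z_3=0\}$, because player $2$ loses $K$ by leaving it and player $3$ loses at least $K\gamma\ge M$. So $t^3\in\mathcal L(B,B')$. Together with Proposition~\ref{prop:path}, this proves part (a).

\subsection{Correlated types}\label{sec:corr}

Assume (b). Different types may now expect different behavior from the other players, so neutrality imposes separate conditions for each type. However, the number of conditions is polynomial in $n$, while the number of outcomes is exponential.

Fix an action $a_i^0$ for every player and let $z_i=\one[a_i=a_i^0]$. We consider balanced schedules that depend only on $z\in\{0,1\}^n$. Write $\partial_i g$ for the value of $g$ at $z_i=1$ minus its value at $z_i=0$. Taking expectations under $p$ and $\sigma$, we impose the linear conditions
\begin{align}
\E[t_i(c,z_{-i})\mid\theta_i]&=0 &&\text{for all } i,\ \theta_i \text{ and } c\in\{0,1\},\label{eq:n1}\\
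\E[\partial_i\partial_jt_i\mid\theta_i,\theta_j]&=0 &&\text{for all } i\ne j,\ \theta_i \text{ and } \theta_j.\label{eq:n2}
\end{align}
Condition~\eqref{eq:n1} makes $t$ neutral. An entry of $J(t)-J(0)$ whose row belongs to $\theta_i$ and whose column belongs to $\theta_j$ is zero if $i=j$. Otherwise it is a multiple of the left side of~\eqref{eq:n2}. So $J(\lambda t)=J(0)$ for all $\lambda$, and the segment from $0$ to any solution is safe by Lemma~\ref{lem:neutral}.

There are $d\le2nT+n(n-1)T^2\le n(n+1)T^2$ conditions. Write them as $\Lambda t=0$. The image of $\Lambda$ has dimension at most $d$, and it is spanned by the images of balanced schedules supported at a single point of the cube. Thus there is a set $Q\subseteq\{0,1\}^n$ of at most $d$ points such that the balanced schedules supported on $Q$ already produce the whole image. It follows that \emph{any} balanced payments outside $Q$ can be extended to a solution of $\Lambda t=0$.

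At most $(n+1)d$ points are within Hamming distance one of $Q$, and a ball of radius two has at most $n(n+1)$ points. Since
\[
(n+1)d+n(n+1)\le n(n+1)(n+2)T^2<(n+1)^3T^2\le2^n,
\]
we can choose points $\zeta$ and $\zeta'$ whose balls of radius one are disjoint from each other and from $Q$. Set
\[
t(\zeta)=(-M,M,0,\dots,0),\qquad t(\zeta')=((n-1)M,-M,\dots,-M).
\]
At the point obtained from $\zeta$ or $\zeta'$ by flipping coordinate $i$, use the same payments, except that $i$ pays an additional $M$ to another player. Set $t=0$ at the remaining points outside $Q$, and extend it to a solution. The blocks $\{z=\zeta\}$ and $\{z=\zeta'\}$ show that $t$ is locked. Proposition~\ref{prop:path} now gives part (b), which completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}\label{sec:conclusion}

We showed that three or more players with independent types can use small side payments to carry out any incentive compatible mechanism that strictly improves a non-degenerate equilibrium. The same holds for correlated types in sufficiently large groups, where generic priors allow full efficiency. Two players may fall short of a designer, even when they can burn money.

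Two questions remain open. The first is whether three players suffice under every prior. We do not claim that condition (b) is necessary, but with few players and many correlated types there may be too few neutral schedules for our method. The second is to characterize what two players can implement, and in particular whether the impossibility of Theorem~\ref{thm:two} persists when each player's utility depends only on the outcome and her own type.

\appendix

\section{Proof of Theorem~\ref{thm:coase}}\label{app:coase}

By Theorem~\ref{thm:main}(b), it suffices to find an efficient, budget-balanced, incentive compatible mechanism with $U_i=X_i$. Results of this kind are due to Kosenok and Severinov~\cite{KS}, building on Cr\'emer and McLean~\cite{CM}. We give a short proof under a rank condition in the style of~\cite{FLM}.

For each $i$, let $j=i+1$ modulo $n$. Consider the matrix with columns indexed by $\Theta_{-ij}$ whose rows are the marginal probabilities $p(\theta_i,\cdot)$, for $\theta_i\in\Theta_i$, and $p(\theta_j,\cdot)$, for $\theta_j\in\Theta_j$. The two groups of rows have the same sum, so the rank is at most $|\Theta_i|+|\Theta_j|-1$. We take the full-support priors for which equality holds for every $i$.

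This set is open. To see that it has full measure, it suffices to find, for each $i$, one distribution that attains the rank, since some minor is then a nonzero polynomial on the simplex. Take a spanning tree of the complete bipartite graph on $\Theta_i$ and $\Theta_j$. As $|\Theta_{-ij}|\ge2^{n-2}\ge2T$, we can label its edges by distinct elements of $\Theta_{-ij}$. Take the uniform distribution on the labeled edges. The nonzero columns of the matrix then form a multiple of the incidence matrix of the tree, which has the required rank.

For a prior in this set, comparing dimensions gives the following property.
\begin{itemize}
\item[(R)] For all $\alpha:\Theta_i\to\R$ and $\beta:\Theta_j\to\R$ with $\E[\alpha]=\E[\beta]$, there is $g:\Theta_{-ij}\to\R$ with $\E[g\mid\theta_i]=\alpha(\theta_i)$ and $\E[g\mid\theta_j]=\beta(\theta_j)$.
\end{itemize}

Let $q(\theta)$ be a welfare-maximizing outcome, and let $\alpha_i(\theta_i)=X_i(\theta_i)-\E[u_i(q(\theta),\theta)\mid\theta_i]$. Put $c_i=\sum_{k\le i}\E[\alpha_k]$, so that $c_0=c_n=0$. By (R), choose $g_i$ with $\E[g_i\mid\theta_i]=\alpha_i(\theta_i)+c_{i-1}$ and $\E[g_i\mid\theta_{i+1}]=c_i$. Writing $g_0=g_n$, we have $\E[g_i-g_{i-1}\mid\theta_i]=\alpha_i(\theta_i)$.

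Next, apply (R) once for each report $\hat\theta_i$ to obtain a function $h_i(\hat\theta_i,\theta_{-ij})$ with
\[
\E[h_i(\hat\theta_i,\theta_{-ij})\mid\theta_i]=-\one[\hat\theta_i\ne\theta_i].
\]
Its mean under truthful reporting is zero. By (R), we may therefore subtract a function of $\theta_{-ij}$ so that this identity is preserved and $\E[h_i(\theta_i,\theta_{-ij})\mid\theta_j]=0$ as well. With $h_0=h_n$, define
\[
x_i=g_i-g_{i-1}+K(h_i-h_{i-1}).
\]
These payments are budget balanced and give $U_i=X_i$ for every $K$. The function $h_{i-1}$ does not depend on the report of $i$. So a lie costs her $K$ in expectation through the last term, while its other effects are bounded independently of $K$. For large $K$, the mechanism is incentive compatible. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

The game is almost zero-sum, and it forces a circular order on the players. They cannot reveal their types before they have distorted the game. They cannot distort it without burning money. And they cannot burn money before they know which outcome they will need. We make no attempt to optimize the constants.

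\subsection{The game}

Let $\nu=1/2000$ and $\epsilon=10^{-10}$. Each player has actions $\{0,1\}$ and types $\{0,1,*\}$. Types are independent; type $*$ has probability $\nu$, and the other two are equally likely. We write $j$ for the opponent of $i$. Let $s(0)=s(*)=0$ and $s(1)=1$, abbreviate $s_i=s(\theta_i)$, and put $f(\theta)=(s_2,s_1)$.

Say that $i$ \emph{strays} if $\theta_i\ne*$ and $a_i\ne\theta_i$. Define
\[
g_i(a,\theta)=\begin{cases}
-2 & \text{if $i$ strays and } a_j=a_i,\\
1 & \text{if $i$ strays and } a_j=\theta_j=\theta_i,\\
0 & \text{otherwise,}
\end{cases}
\qquad\quad u_i=g_i-g_j+\epsilon\,\one[a=f(\theta)].
\]
The unique welfare-maximizing outcome is $f(\theta)$.

Let $\sigma$ be the profile $a_i=s_i$. It gives $V_i(\theta_i)=\epsilon\Pr[s_j=s_i\mid\theta_i]\in(0,\epsilon)$. A unilateral deviation never produces $f(\theta)$, leaves $g_j=0$, and has $\E[g_i\mid\theta_i]\le0$. So $\sigma$ is a strict equilibrium.

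The mechanism that chooses $f$ and makes no payments has $g_1=g_2=0$ under truthful reports. It gives every type $\epsilon$, so it strictly improves $\sigma$. A lie by $i$ matters only if it flips $s_i$, and it then produces $a_i=s_j$ and $a_j=1-s_i$. If $s_i=s_j$, this gives $g_i=0\le g_j$. If $s_i\ne s_j$, it gives $g_i\le0=g_j$. So no lie is profitable, whatever $\theta_j$ is. This proves (i).

\subsection{Proof of (ii)}

Let $\beta=10^{-5}$ and $\delta\le\beta/20$. Suppose that some Bayes--Nash equilibrium of $\Gamma^\delta$ has $\eta:=\Pr[a\ne f(\theta)]\le1/2000$.

\paragraph{Step 1: Equilibrium payoffs are small.}
Let $R_i^*$ be the equilibrium payoff of type $*$, and let $R_i$ be the average payoff of types $0$ and $1$. Consider pledging nothing, stopping at once, and playing $s_i$. This gives $g_i=0$ and a nonnegative payment. Against type $*$ we always have $g_j\le0$. Against a uniformly random $\theta_i\in\{0,1\}$, a straying opponent has $g_j=-2$ or $g_j=1$ with equal probability. Hence $R_i^*\ge0$ and $R_i\ge0$. The expected payoffs of the two players add up to at most $2\epsilon$ minus the expected amount burned. As $2\epsilon/\nu\le\beta/10$, we obtain
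\begin{equation}\label{eq:budget}
R_1^*+R_2^*\le\beta/10,\qquad R_1+R_2\le\beta/10,\qquad\E[\text{amount burned}]\le2\epsilon .
\end{equation}

\paragraph{Step 2: A stopping time.}
Identify a mixed action with the probability of action $1$, and let $I=[\frac1{16},\frac{15}{16}]$. Listing a player's own action first, define
\[
v_i(t)=\max_{m\in I}\ \min_{a_j}\ t_i(m,a_j),\qquad\Phi(t)=-v_1(t)-v_2(t).
\]
The quantity $\Phi$ measures how much the game has been distorted. It starts at $0$ and changes by at most $2\delta$ per round.

Choose $N$ such that round $N$ is reached with probability at most $0.01$. Let $h$ be the public history cut off just after the pledges of the first round in which $\Phi\ge\beta$, or of round $N$ if that comes earlier. If the commitment phase ends before either event, let $h$ be the whole commitment history. Below, $t$, $v_i$ and $\Phi$ are evaluated at $h$. They are bounded, and $\Phi\le1.1\beta$. Since types are independent and all moves are public, the two players' private information is independent given $h$. Let $p_j$ be the conditional distribution of $\theta_j$ given $h$.

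Consider the following deviation by $i$. She draws a fictitious type from the prior and follows its strategy up to $h$. If the commitment phase is still running, she votes to stop. She then plays a best response for her true type. Whatever that type is, $(h,\theta_j)$ has its equilibrium distribution. Conditional on $h$, let $X_i$ be the resulting payoff of type $*$, and let $Y_i$ be the average payoff of types $0$ and $1$. Then
\begin{equation}\label{eq:dev}
\E[X_i]\le R_i^*,\qquad\E[Y_i]\le R_i .
\end{equation}
Under this deviation and conditional on $h$, let $e_j$ be the probability that $j$ strays, and let $m_j$ be the probability that $a_j=1$. Put $D_i=|t_i(1,m_j)-t_i(0,m_j)|$ and $Z_i=X_i-v_i$.

Let $m\in I$ attain $v_i$, so that $t_i(m,m_j)\ge v_i$. The better-paid pure action then has expected payment at least $v_i+D_i/16$, and the other has at least $v_i-D_i$. Type $*$ always has $u_i\ge0$. If she plays $m$, she matches the action of a straying opponent with probability at least $1/16$, and she then gains $2$. Therefore
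\begin{equation}\label{eq:Z}
Z_i\ge D_i/16\ge0,\qquad Z_i\ge e_j/8 .
\end{equation}
On the other hand, \eqref{eq:budget} and~\eqref{eq:dev} give
\begin{equation}\label{eq:upper}
\E[Z_1+Z_2]=\E[X_1+X_2]+\E[\Phi]\le1.2\beta .
\end{equation}

\paragraph{Step 3: Little has been revealed at $h$.}
Call $j$ \emph{exposed} if $p_j(c)\ge3/4$ for some $c\in\{0,1\}$. Under the deviation we have $\E[g_j\mid h]\le e_j$ for either action of $i$, and $g_i=0$ if $i$ does not stray. If $j$ is exposed and type $c$ of player $i$ strays, then $g_i=1$ with probability at least $3/4-e_j$, and $g_i\ge-2$ otherwise. So $\E[g_i\mid h]\ge1/4-3e_j$ for that type. Averaging over types $0$ and $1$ and using~\eqref{eq:Z},
\[
Y_i\ \ge\ v_i-D_i-\tfrac52e_j+\tfrac18\one[j\text{ exposed}]\ \ge\ v_i-36Z_i+\tfrac18\one[j\text{ exposed}].
\]
Sum over $i$ and apply~\eqref{eq:budget}, \eqref{eq:dev} and~\eqref{eq:upper}. The probability that someone is exposed is at most $8(0.1+1.1+36\cdot1.2)\beta<0.004$. By Markov's inequality, the probability that $p_j(*)\ge1/8$ for some $j$ is at most $16\nu=0.008$. Call $h$ \emph{opaque} if $p_j(0)\ge1/8$ and $p_j(1)\ge1/8$ for both $j$. We have shown that $h$ is opaque with probability at least $0.988$.

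\paragraph{Step 4: At $h$, the game is distorted but little is pledged for burning.}
Suppose that $h$ is opaque and that the commitment phase has already ended. Then $a_1$ is independent of $\theta_2$ given $h$, so $a_1\ne s_2$ with probability at least $1/8$. Such histories therefore have probability at most $8\eta\le0.004$.

Let $\pi$ be the probability that $h$ is opaque and that $t_1+t_2<-\beta/10$ at some outcome. Given such an $h$, that outcome equals $f(\theta)$ with probability at least $1/64$. Pledges to burn are never withdrawn, so the expected amount burned is at least $\frac{\beta}{10}(\frac{\pi}{64}-\eta)$. By~\eqref{eq:budget}, $\pi\le64(\eta+20\epsilon/\beta)<0.05$.

The exceptional events, including reaching round $N$, have total probability at most $0.012+0.004+0.05+0.01<0.1$. So with probability at least $0.9$,
\begin{equation}\label{eq:good}
h\text{ is opaque},\qquad\Phi\ge\beta,\qquad t_1+t_2\ge-\beta/10\ \text{ at every outcome}.
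\end{equation}

\paragraph{Step 5: Type $*$ gains too much by stopping.}
We claim that~\eqref{eq:good} implies $Z_i\ge0.9\beta$ for both players. If $e_j\ge1/16$, this follows from~\eqref{eq:Z}. Otherwise, opacity implies that $j$ takes each action with probability at least $1/8-e_j\ge1/16$. Thus $m_j\in I$. By the definition of $v_j$, some action $a_i$ has $t_j(m_j,a_i)\le v_j$. For this action, $t_i(a_i,m_j)\ge-v_j-\beta/10$. Hence
\[
Z_i\ge-v_j-\beta/10-v_i=\Phi-\beta/10\ge0.9\beta .
\]
Since $Z_1$ and $Z_2$ are always nonnegative, we get $\E[Z_1+Z_2]\ge0.9\cdot1.8\beta=1.62\beta$. This contradicts~\eqref{eq:upper} and proves (ii). \qed

\end{document}
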